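# Learning Adversarial Markov Decision Processes from Arbitrary Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes with an unknown transition function and bandit feedback, in which an adaptive adversary selects both the losses and the initial state of every episode. With horizon $L$, $S$ states per layer, $A$ actions and a large enough number $T$ of episodes, we prove that the minimax regret against the best fixed Markov policy is
$$\tilde\Theta\Big(\sqrt{L^3SAT\cdot\min\{S,A^{L-1}\}}\Big).$$
Once the horizon is logarithmic in $S$, this exceeds the rate for stochastic losses by a factor $\sqrt S$, and it is attained by the UOB-REPS algorithm of Jin et al. (2020a). The recent $\sqrt S$ bounds for a fixed initial state therefore cannot be extended to this model. An unknown transition alone forces the linear dependence on $S$. So does bandit feedback alone, even for an oblivious adversary. Finally, if noisy 3-XOR is hard, the $O(\sqrt{ST})$ regret available at horizon three cannot be guaranteed in polynomial time.

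## 1. Introduction

In episodic reinforcement learning, a learner repeatedly traverses a Markov Decision Process (MDP) whose transition function is fixed but unknown. In the formulation of Azar et al. (2017) and Jin et al. (2018), each episode may begin in an arbitrary state. When losses are stochastic this freedom is harmless: with $L$ layers of $S$ states, $A$ actions and $T$ episodes, the optimal regret is $\tilde\Theta(\sqrt{L^3SAT})$ with or without it.

A basic question is how much more the learner pays when losses are adversarial. Jin et al. (2020a) introduced UOB-REPS and proved regret $\tilde O(L^2S\sqrt{AT})$ under bandit feedback. They noted, without details, that their result extends to adversarial initial states, and they asked whether the gap to the stochastic rate can be closed. For a fixed initial state and an oblivious adversary, Li and Tsuchiya (2026) and Zhang (2026) recently obtained $\tilde O(\sqrt{L^3SAT})$. This suggests that adversarial losses cost nothing, and that the extra $\sqrt S$ is a defect of UOB-REPS.

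We show that with arbitrary initial states the answer is the opposite, and we determine the rate for every horizon. Let $\mathfrak R_T$ be the minimax expected regret (Section 2) and let
$$\kappa=\min\{S,A^{L-1}\}.$$

**Theorem 1.** *For all $S\ge4$, $A\ge2$, $L\ge1$ and $T\ge L^3S^4A$,*
$$\mathfrak R_T=\tilde\Theta\big(\sqrt{L^3SA\kappa T}\big).$$
*If the transition function is given to the learner, the minimax regret is $\tilde\Theta(L\sqrt{SA\kappa T})$, for both oblivious and adaptive adversaries.*

Thus adversarial losses cost a factor $\sqrt\kappa$ over stochastic ones. The table lists the rates, without logarithms, when $L\ge8\log_2S$. The last two entries of the right column are new.

| Losses | Transition | Feedback | Fixed initial state | Arbitrary initial states |
|---|---|---|---|---|
| stochastic | unknown | bandit | $\sqrt{L^3SAT}$ | $\sqrt{L^3SAT}$ |
| adversarial | known | bandit | $L\sqrt{SAT}$ | $LS\sqrt{AT}$ |
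| adversarial | unknown | bandit or full | $\sqrt{L^3SAT}$ (oblivious) | $\sqrt{L^3S^2AT}$ (adaptive) |

The first difficulty in the lower bound is that the comparator is a single Markov policy. It forgets where the episode began, so different initial states do not obviously give separate learning problems. Giving each of them its own part of the MDP yields only $\sqrt S$. We instead place a *routing network* of logarithmic depth at the front of the MDP (Section 5.1). One Markov policy can then send almost $S$ initial states to independently chosen destinations in the same state space.

The second difficulty is that the learner can reuse its transition data across initial states. We prevent this with an adversary whose new loss function is strongly aligned with one row of the true transition function, yet is exactly independent of everything the learner has seen (Section 5.2). The learner must then search for that row from scratch, even if it is shown the losses in advance.

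For the upper bound, we prove that UOB-REPS is better by a factor $\sqrt L$ than its original analysis shows. The reason is that all steps before a layer together reveal at most $\ln S$ nats about the state visited in that layer. This limits the total width of the upper occupancy bounds (Lemma 4).

The algorithm is efficient, and it is optimal whenever $\kappa=S$. For shorter horizons we attain the optimal rate with an exponential-time algorithm, and Section 5.4 gives evidence that its guarantee cannot be matched efficiently.

### 1.1 Related Work

**Stochastic losses.** The rate $\sqrt{L^3SAT}$ is due to Azar et al. (2017), Jin et al. (2018) and Domingues et al. (2021). We borrow from the last of these the use of waiting states to gain a factor $\sqrt L$. An extra $\sqrt S$ is known to be necessary in reward-free exploration (Jin et al., 2020b). It is also necessary when rewards change and each episode is compared with its own optimal policy (Wu et al., 2021). These two results are the closest precedents of Theorem 10. Both let the comparator change with the reward function, whereas ours is one policy.

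**Adversarial losses.** The model goes back to Even-Dar et al. (2009). The following results concern a fixed initial state.

*Known transition.* Zimin and Neu (2013) obtain $\tilde O(L\sqrt{SAT})$ under bandit feedback by mirror descent over occupancy measures.

*Unknown transition.* Rosenberg and Mansour (2019) obtain $\tilde O(L^2S\sqrt{AT})$ with full information, and Jin et al. (2020a) do so with bandit feedback. The dependence on $S$ was reduced to $\sqrt S$ by Tiapkin et al. (2025) for full information and by Kulkarni et al. (2026) for bandit feedback. Levy et al. (2026) remove the additive terms, and Li and Tsuchiya (2026) and Zhang (2026) reach the optimal dependence on $L$.

**Adversarial transition functions.** If transitions change arbitrarily, learning is hard both statistically (Tian et al., 2021) and computationally (Abbasi-Yadkori et al., 2013; Liu et al., 2022). Schlisselberg et al. (2026) study MDPs with a few adversarial steps, of which an adversarial initial state is a special case. They also give bounds that scale with $\sqrt{A^L}$ when all steps are adversarial, so we claim no novelty for Proposition 7. All our hard instances have a fixed transition function. Our computational result is in the spirit of the sample–time tradeoff of Daniely et al. (2013).

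## 2. Problem Formulation

The state space consists of disjoint layers $X_0,\dots,X_{L-1}$, each with at most $S$ states, followed by one terminal state. Let $X=X_0\cup\dots\cup X_{L-1}$. The actions are $0,\dots,A-1$. The transition function $P(\cdot|x,a)$ maps each layer to the next and never changes. We assume $S\ge4$ and $A\ge2$.

> **Protocol 1.** For $t=1,\dots,T$:
> 1. The adversary, knowing $P$ and all earlier episodes, picks $z_t\in X_0$ and losses $\ell_t(x,a)\in[0,1]$.
> 2. The learner sees $z_t$ and picks a policy $\pi_t$.
> 3. Starting from $x_0=z_t$, for $k=0,\dots,L-1$, the learner plays $a_k\sim\pi_t(\cdot|x_k)$, sees $\ell_t(x_k,a_k)$, and moves to $x_{k+1}\sim P(\cdot|x_k,a_k)$.

An adversary is *oblivious* if it fixes all pairs $(z_t,\ell_t)$ in advance.

**Notation.** We write $\mathbb E_t$ for expectation given the earlier episodes and $(z_t,\ell_t)$, and $[n]$ for $\{1,\dots,n\}$. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides polylogarithmic factors in $L,S,A,T$.

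### 2.1 Occupancy Measures

Let $q^{P,\pi,z}(x,a,x')$ be the probability that policy $\pi$, started at $z$, visits $x$, plays $a$ and moves to $x'$. We write $q(x,a)$ and $q(x)$ for the marginals, and $\langle q,\ell\rangle=\sum_{x,a}q(x,a)\ell(x,a)$. With $q_t=q^{P,\pi_t,z_t}$, the regret is
$$R_T=\sum_{t=1}^T\langle q_t,\ell_t\rangle-\min_\pi\sum_{t=1}^T\langle q^{P,\pi,z_t},\ell_t\rangle ,$$
where $\pi$ ranges over Markov policies. The minimax regret $\mathfrak R_T$ is the infimum over learners of the supremum of $\mathbb E[R_T]$ over $P$ and adversaries.

For a set $\mathcal P$ of transition functions, let $\Delta_z(\mathcal P)$ be the set of all $q^{\hat P,\pi,z}$ with $\hat P\in\mathcal P$. If $\mathcal P$ is given by entrywise intervals, then $\Delta_z(\mathcal P)$ is a polytope with polynomially many constraints (Jin et al., 2020a, Appendix A.1).

## 3. Algorithm

Algorithm 1 is UOB-REPS with one mirror descent iterate per initial state and a shared confidence set. Its three components are those of Jin et al. (2020a), up to constants and the omission of epochs.

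### 3.1 Confidence Sets

Fix $\delta\in(0,1)$ and let $\iota=\ln(LS^2AT/\delta)$. Let $N_t(x,a)$ count the visits to $(x,a)$ before episode $t$, from all initial states. Let $\bar P_t$ be the empirical transition function, set to zero on unvisited pairs. Define $\rho_t(x,a)=\iota/\max\{1,N_t(x,a)\}$. The set $\mathcal P_t$ contains the transition functions $\hat P$ such that, for all $(x,a,x')$,
$$|\hat P(x'|x,a)-\bar P_t(x'|x,a)|\le2\sqrt{\bar P_t(x'|x,a)\rho_t(x,a)}+4\rho_t(x,a).$$
Let $\Lambda_t=\sum_{x,a}q_t(x,a)\rho_t(x,a)$. The following standard facts are proved in Appendix A.1.

**Lemma 2.** *With probability at least $1-3\delta$, we have $\sum_t\Lambda_t=O(LSA\iota^2)$, we have $P\in\mathcal P_t$ for all $t$, and every $\hat P\in\mathcal P_t$ satisfies*
$$|\hat P(x'|x,a)-P(x'|x,a)|\le7\Big(\sqrt{P(x'|x,a)\rho_t(x,a)}+\rho_t(x,a)\Big).\tag{1}$$

### 3.2 Online Mirror Descent

We use the divergence $D(q\|w)=\sum(q\ln\frac qw-q+w)$, summed over triples $(x,a,x')$. The confidence set changes while an initial state is idle, so its iterate is projected just before use. If no feasible point has finite divergence, any feasible point is taken. This cannot happen on the event of Lemma 2.

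### 3.3 Loss Estimators

The upper occupancy bound and the loss estimator are
$$u_t(x,a)=\max_{\hat P\in\mathcal P_t}q^{\hat P,\pi_t,z_t}(x,a),\qquad\hat\ell_t(x,a)=\frac{\ell_t(x,a)\,\mathbb I_t(x,a)}{u_t(x,a)+\gamma},$$
where $\mathbb I_t(x,a)$ indicates a visit to $(x,a)$ in episode $t$. Both $u_t$ and the projection can be computed in polynomial time (Jin et al., 2020a, Section 3.3 and Appendix A).

> **Algorithm 1 (UOB-REPS with arbitrary initial states).** Set $w_z\equiv1/(S^2A)$ for every $z\in X_0$. For $t=1,\dots,T$:
> 1. Observe $z=z_t$ and compute $\hat q_t=\arg\min_{q\in\Delta_z(\mathcal P_t)}D(q\|w_z)$.
> 2. Play $\pi_t(a|x)\propto\hat q_t(x,a)$, acting uniformly where $\hat q_t(x)=0$.
> 3. Set $w_z(x,a,x')\leftarrow\hat q_t(x,a,x')\exp(-\eta\hat\ell_t(x,a))$ and update the counters.

By construction $\hat q_t=q^{\hat P,\pi_t,z_t}$ for some $\hat P\in\mathcal P_t$, and so $\hat q_t\le u_t$.

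## 4. Analysis

**Theorem 3.** *With $\eta=\gamma=\sqrt{\iota/(AT)}$, Algorithm 1 satisfies, with probability at least $1-5\delta$,*
$$R_T=O\Big(\sqrt{L^3S^2AT\iota^3}+L^3S^3A\iota^2\Big).$$
*If $P$ is known and $\mathcal P_t=\{P\}$ is used, the bound is $O(LS\sqrt{AT\iota}+LS^2A\iota)$.*

Let $\pi^*$ be the best policy in hindsight and $q_z^*=q^{P,\pi^*,z}$. We use the decomposition of Jin et al. (2020a):
$$R_T=\underbrace{\sum_t\langle q_t-\hat q_t,\ell_t\rangle}_{\text{Error}}+\underbrace{\sum_t\langle\hat q_t,\ell_t-\hat\ell_t\rangle}_{\text{Bias}_1}+\underbrace{\sum_t\langle\hat q_t-q^*_{z_t},\hat\ell_t\rangle}_{\text{Reg}}+\underbrace{\sum_t\langle q^*_{z_t},\hat\ell_t-\ell_t\rangle}_{\text{Bias}_2}.$$
The first two terms are governed by
$$\omega_t=\sum_{x\in X}\max_{\hat P\in\mathcal P_t}\big|q^{\hat P,\pi_t,z_t}(x)-q_t(x)\big|.$$
The next lemma, proved in Appendix A.2, sharpens Lemma 4 of that paper by $\sqrt L$ for layers of equal size.

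**Lemma 4.** *On the event of Lemma 2, $\omega_t=O(L\sqrt{S\Lambda_t\ln S}+L^2S^2\Lambda_t)$ for every $t$. Consequently $\sum_t\omega_t=O(\sqrt{L^3S^2AT\iota^3}+L^3S^3A\iota^2)$.*

**Bounding Error and Bias₁.**

**Lemma 5.** *On the event of Lemma 2, except with probability $\delta$,*
$$\text{Error}+\text{Bias}_1\le2\sum_t\omega_t+\gamma LSAT+L\sqrt{2T\iota}.$$

*Proof.* The measures $q_t$ and $\hat q_t$ share the policy $\pi_t$, so $\text{Error}\le\sum_t\omega_t$. Since $\hat q_t\le u_t$, we have $\langle\hat q_t,\hat\ell_t\rangle\in[0,L]$. By Azuma's inequality, replacing $\hat\ell_t$ by $\mathbb E_t\hat\ell_t$ in $\text{Bias}_1$ costs at most $L\sqrt{2T\iota}$, except with probability $\delta$. Finally, as $q_t\le u_t$,
$$\langle\hat q_t,\ell_t-\mathbb E_t\hat\ell_t\rangle=\sum_{x,a}\frac{\hat q_t(x,a)\ell_t(x,a)}{u_t(x,a)+\gamma}\big(u_t(x,a)-q_t(x,a)+\gamma\big)\le\omega_t+\gamma LSA.\qquad\square$$

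**Bounding Reg and Bias₂.** These terms are handled in Appendix A.3.

**Lemma 6.** *Let $\eta=\gamma$. On the event of Lemma 2, except with probability $\delta$,*
$$\text{Reg}+\text{Bias}_2\le2LS\iota/\gamma+\gamma LSAT+LS^2A\iota .$$

Lemmas 2, 4, 5 and 6 prove Theorem 3. For its second claim, note that $\omega_t=0$ when $\mathcal P_t=\{P\}$.

**Short horizons.** When $A^{L-1}<S$, it is better to treat action sequences as arms, using the trajectory trees of Kearns et al. (1999).

**Proposition 7.** *For every $T$, $\mathfrak R_T=O(\sqrt{L^3SA^LT\ln A})$.*

*Proof.* We use EXP4-IX. With $K$ arms, $M$ experts, losses in $[0,1]$ and an adaptive adversary, its regret against the best expert in hindsight has expectation $O(\sqrt{KT\ln M})$. This follows by integrating the tail bound in Theorem 2 of Neu (2015).

After $(z_t,\ell_t)$ is chosen, imagine drawing a successor for every state-action pair. Each of the $K=A^L$ action sequences then has a loss in $[0,L]$. Each of the $M\le A^{LS}$ deterministic policies recommends one sequence, whose loss has conditional mean $\langle q^{P,\pi,z_t},\ell_t\rangle$.

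EXP4-IX samples an expert and follows it. Its update needs only the observed loss and the set of experts that recommended the played arm. These are the policies that agree with the played action at every visited state, so the update can be carried out. The expected regret in realized losses is $O(L\sqrt{KT\ln M})$. Passing to conditional means costs $O(L\sqrt{T\ln M})$, by Azuma's inequality and a union bound over policies. $\square$

## 5. Lower Bounds

The lower bounds allow the learner to choose each action from its entire history. In Theorems 10 and 11 we build a random environment that does not depend on the learner's algorithm. We may therefore assume that the learner is deterministic, and a fixed hard instance follows by averaging.

### 5.1 Routing with a Markov Policy

The following network is a variant of the butterfly, whose behavior under random destinations is classical (Kruskal and Snir, 1983).

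**Lemma 8.** *Let $W\ge2$ and $\lambda\ge0$ be integers. There is a deterministic transition function on $\lambda+1$ layers of $W$ states, together with*

- *a set $Z$ of $\lceil W/(64(\lambda+1))\rceil$ sources in the first layer,*
- *for each $z\in Z$, a set $Y_z$ of $n\ge\min\{W/4,A^\lambda\}$ states in the last layer, and a path from $z$ to each of them,*

*with the following property. Draw targets $y_z\in Y_z$ independently and uniformly. Call $z$ served if its path to $y_z$ shares no state with the path of any other source. Then each $z$ is served with probability at least $15/16$.*

In particular, one deterministic Markov policy takes all served sources to their targets, and these targets are distinct.

*Proof.* Let $n_0=1$, $b_k=\min\{A,\lfloor W/(2n_k)\rfloor\}$, $n_{k+1}=b_kn_k$ and $n=n_\lambda$. Then $n\le W/2$. Either every $b_k$ equals $A$ and $n=A^\lambda$, or some $b_k=\lfloor W/(2n_k)\rfloor$ and $n\ge W/4$.

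Label each layer by $0,\dots,W-1$. In layer $k$, action $a$ adds $(a\bmod b_k)n_k$ to the label, modulo $W$. Let $g=32(\lambda+1)$. Let $Z$ be the multiples of $g$ in $[0,W/2)$, and let $Y_z=\{z,\dots,z+n-1\}$. The path from $z$ to $z+s$ plays the mixed-radix digits of $s$, so it visits $z+(s\bmod n_k)$ in layer $k$.

For uniform $s$, this state is uniform on $\{z,\dots,z+n_k-1\}$. At most $2n_k/g$ other sources lie within distance $n_k$ of $z$. Each of them meets the path of $z$ in layer $k$ with probability at most $1/n_k$. Summing over $k=1,\dots,\lambda$ gives a collision probability of at most $2\lambda/g\le1/16$. $\square$

We also need the usual bound on finding one good arm (Auer et al., 2002). For $\epsilon\le1/2$, call a distribution *$\epsilon$-flat* if each of its probabilities is within a factor $1\pm\epsilon$ of uniform. Mixtures of $\epsilon$-flat distributions are $\epsilon$-flat. Any two $\epsilon$-flat distributions $p,p'$ satisfy
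$$\mathrm{KL}(p\|p')\le\sum_i\frac{(p_i-p_i')^2}{p_i'}\le8\epsilon^2.\tag{2}$$

**Lemma 9.** *Let $m\ge K$ and $\epsilon=\frac18\sqrt{K/m}$. Let $\nu_1,\dots,\nu_K\ge0$ be random variables with $\sum_j\nu_j\le m$. If laws $\mathbb P_0,\dots,\mathbb P_K$ satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le8\epsilon^2\,\mathbb E_0\nu_j$ for all $j\in[K]$, then*
$$\frac1K\sum_{j=1}^K\mathbb E_j\nu_j\le m\Big(\frac1K+\frac14\Big).$$

*Proof.* Pinsker's inequality gives $\mathbb E_j\nu_j\le\mathbb E_0\nu_j+2\epsilon m\sqrt{\mathbb E_0\nu_j}$. Average over $j$ and use concavity of the square root. $\square$

### 5.2 Unknown Transition

**Theorem 10.** *There is an absolute constant $C$ with the following property. If $L\ge8\log_2S$, $S\ge C\ln(LSA)$ and $T\ge LS^2A$, then for every learner there are a transition function and an adaptive adversary with*
$$\mathbb E[R_T]=\Omega\Big(\sqrt{L^3S^2AT/\ln S}\Big).$$
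*This holds even if $\ell_t$ is revealed in full before episode $t$.*

*Proof.* **The MDP.** Set
$$W=\lfloor S/2\rfloor,\quad\lambda=\lceil\log_2S\rceil,\quad d=\lfloor W/2\rfloor,\quad h=\lfloor L/4\rfloor,\quad G=\lfloor L/2\rfloor.$$
Then $d\ge W/3$, $h\ge4$ and $\lambda+h\le L-G$. Layers $0,\dots,\lambda$ form the network of Lemma 8, so $n\ge W/4$.

Each state of layer $\lambda$ begins a *lane*, which is a deterministic path to the end of the episode. The later layers also contain $2d$ *chains*, indexed by $(r,s)\in[d]\times\{\pm1\}$. These are deterministic paths that cannot be left. Every layer has at most $W+2d\le S$ states.

In the first $h$ states of a lane, action $0$ stays in the lane, and every other state-action pair is an *exit*. Exit $e$ leads to chain $(r,s)$ with probability
$$\frac{1+\epsilon s\,\theta_{e,r}}{2d},$$
where the $\theta_{e,r}$ are independent uniform signs, drawn once.

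Let $E_z$ be the set of exits on the lanes that begin in $Y_z$. Its size is $K=nh(A-1)$, so $W\le K\le LSA$ and $K=\Omega(LSA)$. Let $m=\lfloor T/|Z|\rfloor\ge K$ and $\epsilon=\frac18\sqrt{K/m}$.

**The losses.** There is one phase for each source $z$, consisting of $m$ consecutive episodes that start at $z$. Any remaining episodes have zero loss. Within a phase the loss function is fixed and is specified by a vector $v\in\{\pm1\}^d$. It is zero outside the last $G$ layers. In those layers it equals $1/2$ on lanes and $(1-sv_r)/2$ on chain $(r,s)$.

Define the *score* of exit $e$ as $\langle\theta_e,v\rangle/d$, and give score $0$ to an episode with no exit. The expected loss of an episode is then $\frac G2(1-\epsilon\cdot\text{score})$.

At the start of phase $z$, the adversary draws $e_z$ uniformly from $E_z$, independently of everything else. Let $\mathcal H_z$ consist of the trajectories, the vectors $v$, the exits $e_{z'}$ and the rows $\theta_{e_{z'}}$ of all earlier phases $z'$. It includes all that the learner has seen. Put $\mu_{e,r}=\mathbb E[\theta_{e,r}\mid\mathcal H_z]$.

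The adversary obtains $v$ from $\theta_{e_z}$ by independent sign flips. If $\theta_{e_z,r}\,\mu_{e_z,r}>0$, it flips coordinate $r$ with probability $|\mu_{e_z,r}|/(1+|\mu_{e_z,r}|)$. Otherwise it keeps that coordinate.

**Step 1: $v$ is uniform given $\mathcal H_z$ and $e_z$.** As a function of $\theta$, the likelihood of $\mathcal H_z$ is a product of indicators that fix the revealed rows and of one factor $1+\epsilon s\theta_{e,r}$ per observed exit. The probabilities of past flips depend only on $\mathcal H_z$. Hence the signs $\theta_{e,r}$ are independent given $\mathcal H_z$, and $\mu$ is the same function of $\mathcal H_z$ for every learner.

Fix $r$ and abbreviate $\mu=\mu_{e_z,r}$. If $\mu\ne0$, the sign $\theta_{e_z,r}$ agrees with that of $\mu$ with probability $(1+|\mu|)/2$. A flip therefore occurs with probability $|\mu|/2$, which removes the bias exactly. Given $(\mathcal H_z,e_z)$, it follows that $v$ is uniform on $\{\pm1\}^d$, that $v$ is independent of $(\theta_e)_{e\ne e_z}$, and that
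$$\mathbb E\big[\langle\theta_{e_z},v\rangle/d\ \big|\ \mathcal H_z,e_z\big]=1-\frac1d\sum_r|\mu_{e_z,r}|.\tag{3}$$

**Step 2: one policy has a high score in every phase.** We bound the mutual information $I(\theta;\mathcal H_z)$ by the chain rule. Consider an earlier phase $z'$ and reveal its variables in order.

- The exit $e_{z'}$ contributes nothing.
- The row $\theta_{e_{z'}}$ contributes at most $d\ln2$.
- The vector $v$ then contributes nothing.
- Each of the $m$ episodes contributes at most $8\epsilon^2$, by (2).

There are at most $W/64$ earlier phases, and $8\epsilon^2m=K/8$. Using $W\le K$ and $W\le3d$,
$$I(\theta;\mathcal H_z)\le\frac W{64}\Big(d\ln2+\frac K8\Big)\le\frac{Kd}{50}.$$
The prior and the posterior are both products, so Pinsker's inequality gives $I(\theta;\mathcal H_z)\ge\frac12\sum_{e,r}\mathbb E\mu_{e,r}^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\frac1{Kd}\sum_{e\in E_z}\sum_r|\mu_{e,r}|\Big]\le\sqrt{\frac2{50}}=\frac15 .$$
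By (3), the expected score of $e_z$ is at least $4/5$.

The lanes of the exits $e_z$ are independent uniform targets, as required by Lemma 8. Let $\pi^\circ$ route every served source $z$ to its lane, wait there, and take $e_z$. This is a deterministic Markov policy, since served sources use disjoint paths and lanes. Scores lie in $[-1,1]$, so the expected score of $\pi^\circ$ in each phase is at least $\frac45-\frac2{16}>\frac23$.

**Step 3: the learner has a low score.** Fix $\mathcal H_z$, and let $\nu_e$ count the uses of exit $e$ in phase $z$. For $e\in E_z$, let $\mathbb P_e$ be the joint law of $v$ and the trajectories of the phase, given $e_z=e$. Let $\mathbb P_0$ be their law when $\theta$ follows its posterior and $v$ is uniform and independent of $\theta$.

By Step 1, $v$ has the same law under $\mathbb P_0$ and $\mathbb P_e$. Given $v$, the rows of $\theta$ are independent in both models, and every row other than $\theta_e$ has the same law in both. The rows remain independent during the phase, and each is updated only by the outcomes of its own exit.

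So, given the observations so far, the two models predict the same outcome distribution at every exit other than $e$. At $e$, both predictions are $\epsilon$-flat. The chain rule and (2) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_e)\le8\epsilon^2\mathbb E_0\nu_e$. Lemma 9 then yields
$$\mathbb E[\nu_{e_z}]/m\le1/K+1/4.$$

Now condition on $\mathcal H_z$, $e_z$ and $(\theta_e)_{e\ne e_z}$. By Step 1, the score of each other exit is an average of $d$ independent uniform signs. There are fewer than $LSA$ exits, so the maximum of these scores and $0$ has expectation at most $\sqrt{2\ln(LSA)/d}$. For $C$ large enough, the learner's expected average score in the phase is therefore at most
$$\frac1K+\frac14+\sqrt{\frac{2\ln(LSA)}d}\le\frac12 .$$

**Conclusion.** The expected scores in Steps 2 and 3 differ by at least $1/6$. Since $|Z|=\Omega(S/\ln S)$,
$$\mathbb E[R_T]\ge|Z|\,m\cdot\frac{G\epsilon}{12}=\Omega\big(L\sqrt{|Z|KT}\big)=\Omega\Big(\sqrt{L^3S^2AT/\ln S}\Big).\qquad\square$$

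The exits $e_z$ can be drawn before the first episode. The bound therefore also holds against a comparator fixed in advance.

### 5.3 Bandit Feedback

Under bandit feedback, the factor $\kappa$ needs neither an unknown transition nor an adaptive adversary. The proof is in Appendix B.1.

**Theorem 11.** *For all $L\ge1$ and $T\ge S^2A$, there is a known deterministic transition function on which every learner suffers, against some oblivious adversary,*
$$\mathbb E[R_T]=\Omega\big(L\sqrt{SA\kappa T}/\ln^{3/2}S\big).$$

*Proof of Theorem 1.* For the upper bounds, use Theorem 3 with $\delta=1/T$ when $\kappa=S$. Its additive terms are dominated because $T\ge L^3S^4A$. When $\kappa<S$, use Proposition 7. In that case $L\le1+\log_2S$, so the proposition also gives the known-transition rate.

The known-transition lower bound is Theorem 11. For an unknown transition there are three cases.

1. If $L<8\log_2S$, then $\sqrt L$ is a logarithmic factor and Theorem 11 suffices.
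2. If $L\ge8\log_2S$ and $S\ge C\ln(LSA)$, Theorem 10 applies.
3. Otherwise $L\ge16$ and $S\kappa$ is polylogarithmic, so a bound $\Omega(\sqrt{L^3AT})$ suffices.

For the last case, take the MDP of Theorem 10 with no network, one lane, $d=1$ and $v=1$. It has three states per layer and $K=h(A-1)\ge4$ exits. Put $\theta_e=1$ for one uniformly random exit and $\theta_e=0$ for the others. Apply Lemma 9 with $m=T$, taking $\mathbb P_0$ to be the law under $\theta=0$. The learner's expected average score is at most $1/2$, and the best exit has score $1$. The regret is thus at least $G\epsilon T/4=\Omega(\sqrt{L^3AT})$. $\square$

### 5.4 Efficient Learners

For $L=3$ and $A=2$, Proposition 7 gives regret $O(\sqrt{ST})$ for every $T$. We compare this with efficient learners under the tripartite form of a standard assumption (cf. Feige, 2002; Alekhnovich, 2003).

**Assumption (noisy 3-XOR).** Consider $\lfloor n^{3/2-\alpha}\rfloor$ samples $(i,j,k,y)$, with the triples independent and uniform in $[n]^3$. In the *null* case, the labels $y$ are independent uniform signs. In the *planted* case, $y=\sigma^1_i\sigma^2_j\sigma^3_k\,\xi$, where $\sigma^1,\sigma^2,\sigma^3\in\{\pm1\}^n$ are hidden uniform vectors and $\xi$ is a fresh random sign of mean $1/2$. For every constant $\alpha>0$, no polynomial-time algorithm distinguishes the two cases with constant advantage for all large $n$.

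**Theorem 12.** *Let $L=3$ and $A=2$, and let $\beta>0$ be a constant. Under the assumption above, no learner running in time polynomial in $S$ and $T$ guarantees $\mathbb E[R_T]=O(\sqrt{S^{3/2-\beta}\,T})$ for all $S$ and $T$, even if it is given $P$.*

The proof is in Appendix B.2. Its hard instances have $T<S^{3/2}$, so the theorem does not exclude an efficient learner with the optimal leading term and a large additive term.

## 6. Conclusion

With arbitrary initial states, adversarial losses raise the minimax regret of tabular MDPs by a factor $\sqrt{\min\{S,A^{L-1}\}}$, up to logarithms. UOB-REPS is optimal for large $T$ as soon as $A^{L-1}\ge S$.

Two questions remain open. For an oblivious adversary with bandit feedback and an unknown transition, our upper and lower bounds differ by $\sqrt L$. For constant horizons, we do not know the best dependence on $S$ that is achievable in polynomial time.

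## A. Omitted Details for the Analysis

### A.1 Proof of Lemma 2

Apply Bernstein's inequality to each of the at most $LS^2A$ triples and each sample size up to $T$. With probability at least $1-2\delta$, we get $|\bar P_t-P|\le\sqrt{2P\rho_t}+\rho_t$ entrywise for all $t$. For unvisited pairs this is trivial, because $\rho_t\ge1$.

Solving the two quadratic inequalities gives
$$\sqrt P\le\sqrt{\bar P_t}+2\sqrt{\rho_t}\qquad\text{and}\qquad\sqrt{\bar P_t}\le\sqrt P+\sqrt{\rho_t}.$$
The first shows that $P\in\mathcal P_t$. The second shows that every $\hat P\in\mathcal P_t$ has $|\hat P-\bar P_t|\le2\sqrt{P\rho_t}+6\rho_t$. The triangle inequality now gives (1).

Next let $V_t=\sum_{x,a}\mathbb I_t(x,a)/\max\{1,N_t(x,a)\}\in[0,L]$. Then $\Lambda_t=\iota\,\mathbb E_tV_t$, and $\sum_tV_t\le LSA(2+\ln T)$ always. Since $\exp(-y)\le1-y/2$ on $[0,1]$, we have $\mathbb E_t\exp(-V_t/L)\le\exp(-\mathbb E_tV_t/(2L))$. By Markov's inequality, with probability at least $1-\delta$,
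$$\sum_t\mathbb E_tV_t\le2\sum_tV_t+2L\ln(1/\delta)=O(LSA\iota).\qquad\square$$

### A.2 Proof of the Key Lemma

We prove Lemma 4. Fix $t$ and drop it from the notation. Write $q(x|y)$ and $q(x|y,b)$ for the probability of visiting $x$ under $(P,\pi_t)$ when starting from state $y$ or from the pair $(y,b)$. Write $q'$ for the corresponding quantities under some $\hat P\in\mathcal P_t$. Let $\varepsilon(y'|y,b)$ be the right side of (1).

Fix a layer $k$. Below, $\sum'$ runs over all $j<k$, $y\in X_j$, actions $b$ and $y'\in X_{j+1}$. For any function $f(y,b,y')\in[0,2]$, the Cauchy–Schwarz inequality gives
$$\sum{}'\,q(y,b)\,\varepsilon(y'|y,b)\,f\le7\sqrt{S\Lambda\sum{}'\,q(y,b,y')f^2}+14S\Lambda.\tag{4}$$

For $x\in X_k$, replacing $\hat P$ by $P$ one layer at a time yields
$$q'(x)-q(x)=\sum{}'\,q(y,b)\,(\hat P-P)(y'|y,b)\,q'(x|y').\tag{5}$$
Each row of $\hat P-P$ sums to zero, so we may subtract $q(x|y,b)$ from the last factor. Hence
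$$|q'(x)-q(x)|\le\underbrace{\sum{}'\,q(y,b)\,\varepsilon(y'|y,b)\,\big|q(x|y')-q(x|y,b)\big|}_{B_1(x)}+\underbrace{\sum{}'\,q(y,b)\,\varepsilon(y'|y,b)\,\big|q'(x|y')-q(x|y')\big|}_{B_2(x)}.$$

**The term $B_1$.** This term does not depend on $\hat P$. We may therefore sum it over $x\in X_k$ and apply (4) with
$$f(y,b,y')=\sum_{x\in X_k}|q(x|y')-q(x|y,b)|.$$
We bound the sum of squares by an entropy argument, as Neyman (2013) does for martingales of probabilities. On $X_k$, the law $q(\cdot|y,b)$ is the mixture of the laws $q(\cdot|y')$ with weights $P(y'|y,b)$. Let $H$ denote entropy for a trajectory drawn from $(P,\pi_t,z_t)$. Pinsker's inequality gives
$$\sum{}'\,q(y,b,y')f^2\le2\sum_{j<k}\big(H(x_k|x_j,a_j)-H(x_k|x_{j+1})\big)\le2\sum_{j<k}\big(H(x_k|x_j)-H(x_k|x_{j+1})\big)\le2\ln S.$$
Thus $\sum_{x\in X_k}B_1(x)=O(\sqrt{S\Lambda\ln S}+S\Lambda)$.

**The term $B_2$.** Now let $f(y')=|q'(x|y')-q(x|y')|$. By (1), for every pair $(w,c)$,
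$$\|(\hat P-P)(\cdot|w,c)\|_1\le\min\Big\{2,\ 7\sqrt{S\rho(w,c)}+7S\rho(w,c)\Big\}\le14\sqrt{S\rho(w,c)}.$$
Identity (5), started from $y'$, gives $f(y')\le14\sum_{w,c}q(w,c|y')\sqrt{S\rho(w,c)}$. The weights $q(w,c|y')$ sum to at most $L$, so
$$f(y')^2\le196\,LS\sum_{w,c}q(w,c|y')\rho(w,c).$$
Averaging over one layer gives $\sum_{y'\in X_{j+1}}q(y')f(y')^2\le196\,LS\Lambda$. Summing over $j$ and using (4), we get $B_2(x)=O(LS\Lambda)$ for every $x$ and every $\hat P$.

Adding the bounds over $L$ layers and at most $LS$ states proves the first claim. The second follows from $\sum_t\sqrt{\Lambda_t}\le\sqrt{T\sum_t\Lambda_t}$ and Lemma 2. $\square$

### A.3 Bounding Reg and Bias₂

We prove Lemma 6, starting with the implicit exploration argument of Neu (2015). Fix $(x,a)$, omit it from the notation, and put $\tilde\ell_t=\ell_t\mathbb I_t/(q_t+\gamma)$. Since $\gamma\tilde\ell_t\le1$ and $\exp(y)\le1+y+y^2$ on $[0,1]$,
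$$\mathbb E_t\exp(\gamma\tilde\ell_t)\le1+\gamma\ell_t\Big(\frac{q_t}{q_t+\gamma}+\frac{\gamma q_t}{(q_t+\gamma)^2}\Big)\le\exp(\gamma\ell_t).$$
Apply Markov's inequality to the episodes that start at $z$, and take a union bound over $(z,x,a)$. On the event of Lemma 2 we have $\hat\ell_t\le\tilde\ell_t$. So, except with probability $\delta$,
$$\sum_{t:z_t=z}\big(\hat\ell_t(x,a)-\ell_t(x,a)\big)\le\iota/\gamma\qquad\text{for all }z,x,a.\tag{6}$$
Weighting (6) by $q_z^*(x,a)$ and summing gives $\text{Bias}_2\le LS\iota/\gamma$.

Consider an episode with $z_t=z$, and let $w$ and $w^+$ be the values of $w_z$ before and after it. The Pythagorean inequality gives $D(q_z^*\|\hat q_t)\le D(q_z^*\|w)$. Using also $\exp(-y)\le1-y+y^2$ for $y\ge0$,
$$D(q_z^*\|w^+)\le D(q_z^*\|w)-\eta\langle\hat q_t-q_z^*,\hat\ell_t\rangle+\eta^2\sum_{x,a}\hat q_t(x,a)\hat\ell_t(x,a)^2.$$
The initial divergence is at most $L\ln(S^2A)\le L\iota$. Moreover $\hat q_t\hat\ell_t^2\le\hat\ell_t$, because $\hat q_t\le u_t$. Telescoping for each $z$ and applying (6),
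$$\text{Reg}\le\frac{LS\iota}\eta+\eta\sum_{t,x,a}\hat\ell_t(x,a)\le\frac{LS\iota}\eta+\eta LSAT+\frac\eta\gamma LS^2A\iota.\qquad\square$$

## B. Omitted Details for the Lower Bounds

### B.1 Proof of Theorem 11

Apply Lemma 8 with $W=\lfloor S/2\rfloor$ and $\lambda=\min\{L-1,\lceil\log_2S\rceil\}$. Then $|Z|=\Omega(S/\ln S)$ and $n=\Omega(\kappa)$. Put $K=nA\ge2$, $m=\lfloor T/|Z|\rfloor\ge K$ and $\epsilon=\frac18\sqrt{K/m}$. Each source starts $m$ episodes, in any fixed order. Any remaining episodes have zero loss.

**One network.** For each $z$, draw a *good pair* independently and uniformly from the $K$ state-action pairs whose state lies in $Y_z$. Losses are zero outside the last layer of the network. In that layer they are independent Bernoulli variables of mean $1/2$, except that the good pair of $z_t$ has mean $(1-\epsilon)/2$. This adversary is oblivious.

The comparator routes each served source to its good pair. Relative to a loss of $1/2$ per episode, it gains at least $\frac{15}{16}\cdot\frac{\epsilon m}2$ in expectation on the episodes of each $z$.

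For the learner, fix $z$ and condition on all other good pairs. Let $\mathbb P_j$ be the law of its observations when the good pair of $z$ is $j$, and let $\mathbb P_0$ be the law when $z$ has none. Let $\nu_j$ count the plays of $j$ in episodes that start at $z$. By the chain rule and (2), Lemma 9 applies. The learner's expected gain on these episodes is therefore at most $\frac34\cdot\frac{\epsilon m}2$. Summing over $z$,
$$\mathbb E[R_T]\ge\tfrac3{32}|Z|\epsilon m=\Omega\big(\sqrt{|Z|KT}\big)=\Omega\big(\sqrt{SA\kappa T/\ln S}\big).\tag{7}$$
If $L<2\lambda+3$, we pad with loss-free layers and are done.

**Repeating the network.** Otherwise, concatenate $J=\lfloor L/(2\lambda+3)\rfloor=\Omega(L/\ln S)$ stages and pad the remainder. A stage consists of a gate layer with one state per source, the network, and a mirror image of the network in which shifts are subtracted in reverse order.

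- At gate $z$, action $0$ enters a private bypass path to gate $z$ of the next stage. Every other action enters the network at $z$.
- From the last layer of the network, every action leads to the same label in the first layer of the mirror.
- From the last layer of the mirror, label $z\in Z$ leads to the next gate $z$. Other labels lead to an arbitrary gate.

Every layer has at most $W+|Z|\le S$ states. Each stage has its own independent good pairs and losses. Bypass states in a loss layer have Bernoulli losses of mean $1/2$.

In each stage, the comparator sends served sources to their good pairs and back along the same disjoint paths. It sends the other sources through their bypasses. An episode that starts at $z$ therefore passes through gate $z$ in every stage.

The bound on the learner holds for each source and stage, after conditioning on all other good pairs. So each of the $J$ stages contributes (7). $\square$

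### B.2 Proof of Theorem 12

We may assume $\beta<1$. Let $S=2n$, $T=\lfloor n^{3/2-\beta/2}\rfloor$ and $B=\lceil n^{1/2-\beta/4}\rceil$. A learner with the stated guarantee has regret $o(T)$ as $n\to\infty$. We use it to distinguish planted from null samples.

**The MDP.** For $i,j\in[n]$, let $\Gamma(i)$ and $\Gamma'(j)$ be lists of $B$ elements of $[n]$, with all entries independent and uniform. Identify the two actions with $\pm1$. Let $X_0=[n]$, and let $X_1$ and $X_2$ be copies of $[n]\times\{\pm1\}$.

- Action $a$ at $i$ leads to $(j,a)$, where $j$ is read from a uniformly random position of $\Gamma(i)$.
- Action $b$ at $(j,a)$ leads to $(k,ab)$, where $k$ is read from a uniformly random position of $\Gamma'(j)$.

The initial states $i_t$ are independent and uniform. The walk $(i_t,j_t,k_t)$ of episode $t$ does not depend on the actions.

**The adversary.** It draws $\sigma^1,\sigma^2,\sigma^3$ and signs $\xi_t$ as in the planted case. Call $k$ *clean* in episode $t$ if both of the following hold:

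- exactly one $j$ satisfies $j\in\Gamma(i_t)$ and $k\in\Gamma'(j)$;
- for this $j$, no earlier walk had first step $(i_t,j)$ or second step $(j,k)$.

Set $y_t(k)=\sigma^1_{i_t}\sigma^2_j\sigma^3_k\xi_t$ if $k$ is clean, and $y_t(k)=0$ otherwise. Action $c$ at $(k,s)\in X_2$ has loss $(1-sc\,y_t(k))/2$. All other losses are zero. These losses depend only on information that the adversary has before the episode.

Two given walks have the same first step with probability at most $2/(nB)$, and the same second step with probability at most $4/(nB)$. The lists $\Gamma'(j)$ with $j\ne j_t$ are independent of $k_t$, so a second route from $i_t$ to $k_t$ exists with probability at most $B^2/n$. Hence $k_t$ is clean except with probability $6T/(nB)+B^2/n=o(1)$.

Consider the Markov policy that plays $\sigma^1_i$, $\sigma^2_j$ and $\sigma^3_k$ in the three layers. Its loss is $(1-\xi_t)/2$ whenever $k_t$ is clean, so its expected average loss is $1/4+o(1)$. The learner's expected average loss is therefore at most $1/4+o(1)$.

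**The reduction.** We are given samples $(i_t,j_t',k_t',y_t')$ for $t\le T$. Begin with all list positions empty, and for $t=1,\dots,T$ do the following.

1. Choose a uniform position of $\Gamma(i_t)$. If it is empty, write $j_t'$ there. Let $j_t$ be its content.
2. Choose a uniform position of $\Gamma'(j_t)$. If it is empty, write $k_t'$ there. Let $k_t$ be its content.

Then fill the remaining positions uniformly. This is lazy sampling, so the lists and walks have exactly the joint law described above. They are independent of the hidden vectors and of the noise.

Give the resulting $P$ to the learner and run it along these walks. Only $y_t(k_t)$ is needed for its feedback, and cleanliness can be checked in polynomial time. If $k_t$ is not clean, use $0$. If it is clean, both positions were empty at step $t$. Then $(j_t,k_t)=(j_t',k_t')$, and we use $y_t'$.

For planted samples this simulates the adversary exactly, so the expected average loss is at most $1/4+o(1)$. For null samples, $y_t'$ is a uniform sign independent of the walks and of the learner's actions up to and including episode $t$. The expected average loss is then exactly $1/2$. Answering "null" with probability equal to the observed average loss gives advantage at least $1/4-o(1)$. This contradicts the assumption with $\alpha=\beta/2$. $\square$
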